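# A short proof of the consistency of wavelet estimators for jump points of the derivative in a regression model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luan and Xie (2001) proved that indirect empirical wavelet coefficients consistently identify the number, locations and heights of the jumps of $f'$ in the model $\eta_i=f(\xi_i)+\varepsilon_i$. We give a short, self-contained proof for the same estimators, wavelets and resolution levels. It rests on one first-moment bound and one deterministic expansion. The function $f$ is continuous, with bounded second derivative between finitely many jumps of $f'$. The noise is centred, weakly stationary and independent of the design, with absolutely summable autocovariances. The stationary design needs only a density bounded below on $[0,1]$ and summable strong mixing coefficients, which is less than was originally assumed.

*Keywords:* Wavelets; Derivative; Jump; Random design; Strong mixing

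## 1. Introduction

A jump in the derivative of a regression function marks an abrupt change of trend. Wavelets are well suited to finding such points, because a local singularity produces a small cluster of large coefficients at each fine scale.

Wang (1995) used this principle to detect jumps and sharp cusps in Gaussian white noise, and Wang (1999) extended it to indirect data with fractional Gaussian noise. Luan and Xie (2001) treated jumps of the derivative under a dependent random design and correlated noise, with no Gaussian assumption. Cheng and Raimondo (2008) studied a zero-crossing kernel estimator for a fixed design, which Wishart and Kulik (2010) adapted to random designs with long-range dependence. These last two papers concern different estimators and require more smoothness.

The only proof we know of the theorems of Luan and Xie is the original one. It uses seven lemmas. The first, adapted without proof from Truong and Stone (1992), says that all the smoothing windows simultaneously contain many design points. The signal and noise parts of the coefficients are then analysed separately, the latter by a union bound over the translations.

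We show that these steps can be avoided. Every coefficient is a weighted sum of the same local averages. The errors of all the coefficients are therefore controlled by a single random variable, the sum of the absolute errors of those averages. Its expectation can be computed one window at a time, and Chebyshev's inequality is enough to bound it. One expansion of the coefficients then gives the number, locations and heights of the jumps.

The individual tools are familiar. Bounding the risk of a local average by conditioning on the design is standard for independent data; see Györfi et al. (2002, Chapters 4 and 5). Luan and Xie already use integration by parts and the bounded-variation estimate for Riemann sums, for which they cite Brillinger (1981). An expansion like ours for a single jump appears in Wishart and Kulik (2010, Eq. (12)), following Cheng and Raimondo (2008). Our contribution is the reduction of the whole consistency proof to one first moment.

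Section 2 lists the assumptions, and Section 3 states the theorems. Section 4 contains two remarks. The proofs, which invoke none of the results cited above, are in the appendix.

## 2. Preliminaries

We observe $(\xi_i,\eta_i)$, where

$$\eta_i=f(\xi_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$

and make the following assumptions.

**(A1)** The function $f$ is continuous on $[0,1]$. There are points $0=t_0<t_1<\dots<t_q<t_{q+1}=1$, $q\ge0$, such that on each $(t_l,t_{l+1})$ the derivative $s=f'$ exists and is differentiable, with $|s'|\le L$. The heights

$$h_l=s(t_l+0)-s(t_l-0),\qquad 1\le l\le q,$$

are nonzero.

**(A2)**

- $\{\varepsilon_i\}$ is weakly stationary with zero mean, and $\gamma_u=E(\varepsilon_i\varepsilon_{i+u})$ satisfies $\Gamma=\sum_{u=-\infty}^{\infty}|\gamma_u|<\infty$.
- $\{\xi_i\}$ is strictly stationary, and $\xi_1$ has a density that is at least $1/M>0$ on $[0,1]$.
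- $\sum_{u\ge1}a_u<\infty$. Here $a_u$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by $\{\xi_i:i\le t\}$ and $B$ determined by $\{\xi_i:i\ge t+u\}$.
- The sequences $\{\xi_i\}$ and $\{\varepsilon_i\}$ are independent.

**(A3)** The functions $\psi$ and $\phi$ vanish outside $[-\sigma,\sigma]$, $\sigma\ge1$, and have derivatives $\Psi=\psi'$ and $\Phi=\phi'$ of bounded variation. Moreover $\int\psi=0$, $\int\phi=1$, and

$$b_0=\inf_{0<a<1/2}\min\left\{\left|\int_{-\infty}^{-a}\psi\right|,\left|\int_a^{\infty}\psi\right|\right\}>0.$$

Assumptions (A1) and (A3) are those of Luan and Xie, and (A2) is implied by theirs. They also require geometric mixing, a centred design, an upper bound on its density, and two-sided bounds on its conditional densities.

We record two immediate consequences. By (A1), $s$ is bounded, so $f$ is Lipschitz. Subtracting the jumps from $s$ leaves a function $r$ with Lipschitz constant $L$:

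$$s(x)=r(x)+\sum_{l=1}^q h_l\,\mathbf 1\{x>t_l\},\qquad x\ne t_0,\dots,t_{q+1}. \tag{2.2}$$

By (A3), using $\int\psi=0$ and continuity in $a$,

$$\left|\int_a^\infty\psi\right|\ge b_0\quad\text{for }|a|\le\tfrac12,\qquad\qquad \int_a^\infty\psi=0\quad\text{for }|a|\ge\sigma. \tag{2.3}$$

Finally, the *$\tau$-division* of a finite set of integers is formed as follows. The first block consists of the elements within $\tau$ of the smallest one. This block is removed, and the step is repeated until nothing remains.

## 3. Main results

The estimators are those of Luan and Xie. Put $N=[n^{1/3}]$ and $\delta_n=n^{-1/3}$. Let $D_n(x)=\{l\le n:|\xi_l-x|\le\delta_n\}$, let $n_x$ be its cardinality, and set

$$\hat f(x)=\frac1{n_x}\sum_{l\in D_n(x)}\eta_l .$$

We take $\hat f(x)=0$ when $n_x=0$; see Remark 4.2. For real $k$, the indirect empirical coefficients are

$$\alpha_{j,k}=\frac{2^{j/2}}N\sum_{i=1}^N\Psi\Big(\frac{2^ji}N-k\Big)\hat f\Big(\frac iN\Big),\qquad
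\beta_{j,k}=\frac{2^{j/2}}N\sum_{i=1}^N\Phi\Big(\frac{2^ji}N-k\Big)\hat f\Big(\frac iN\Big). \tag{3.1}$$

Fix $c>0$ and let

$$G(j)=\{k\in\mathbb Z:\ 2^{j/4}\le k\le2^j-2^{j/4},\ |\alpha_{j,k}|\ge c\,2^{-13j/8}\}. \tag{3.2}$$

Let $G_1(j),\dots,G_{\hat q}(j)$ be the blocks of the $2^{j/2}$-division of $G(j)$, with $\hat q=0$ if $G(j)$ is empty. Let $k_l$ maximise $|\alpha_{j,k}|$ over $G_l(j)$, and define

$$\hat t_l=2^{-j}k_l,\qquad k_l^{(\pm)}=k_l\pm2^{j/2},\qquad \hat h_l=2^{3j/2}\big(\beta_{j,k_l^{(-)}}-\beta_{j,k_l^{(+)}}\big). \tag{3.3}$$

For $l>\hat q$, the values of $\hat t_l$ and $\hat h_l$ may be assigned arbitrarily.

**Theorem 3.1.** *Suppose that* (A1)–(A3) *hold, $c>0$ is fixed, $j=j_n\to\infty$ and $2^{3j}\le N$. Then*

$$P\big(\hat q=q\ \text{ and }\ |\hat t_l-t_l|<\sigma2^{-j}\text{ for all }1\le l\le q\big)=1-O(2^{-7j/8}). \tag{3.4}$$

*In particular, as $n\to\infty$,*

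1. $P(\hat q=q)\to1$;
2. $P(|\hat t_l-t_l|>2^{-j/2})\to0$ *for* $1\le l\le q$.

**Theorem 3.2.** *Under the conditions of Theorem* 3.1,

$$\hat h_l=h_l+O_p(2^{-j/2}),\qquad 1\le l\le q.$$

*In particular, $\hat h_l\to h_l$ in probability.*

The statements introduced by "in particular" are Theorems 3.1 and 3.2 of Luan and Xie. The sharper bounds come from the same argument, and we do not claim that they are optimal.

## 4. Remarks

**Remark 4.1.** The proof does not need every window to be well filled. A given window has too few points with probability $O(1/N)$, and its conditional expected error is bounded even then. Sparse windows therefore contribute $O(1/N)$ to the expected error, the same order as ordinary smoothing error. This is why the lemma of Truong and Stone can be dropped, together with the extra assumptions on the design.

**Remark 4.2.** Luan and Xie leave the average over an empty window undefined. Our convention has no effect on their conclusions, as the following check shows. The window at $i=N$ has weight zero in every coefficient used in the proofs, so consider $x=i/N$ with $1\le i<N$.

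Since $\xi_1$ has a density, $p_n=\sup_yP(|\xi_1-y|\le\delta_n)\to0$. Dominated convergence then gives, uniformly in $x$,

$$\operatorname{Var}n_x\le n\Big(p_n+2\sum_{u\ge1}\min(a_u,p_n)\Big)=o(n).$$

Also $En_x\ge2n^{2/3}/M$. By Chebyshev's inequality, the probability that any of these windows is empty is at most $N\cdot o(n)/n^{4/3}=o(1)$. Hence assertions 1 and 2 of Theorem 3.1, and Theorem 3.2, hold under every convention.

## Appendix

Throughout, (A1)–(A3) are in force, and $C$ denotes constants that do not depend on $n,i,j,k$. Put $u_l=2^jt_l$ and

$$Z_n=1+\sum_{i=1}^{N-1}\big|\hat f(i/N)-f(i/N)\big| .$$

The first lemma contains the probabilistic part of the proof. The second is deterministic.

**Lemma A.1.** $\sup_nEZ_n<\infty$.

**Proof.** Fix $x=i/N$ with $1\le i<N$, and put $e=|\hat f(x)-f(x)|$. Since $\delta_n\le1/N$, the window $[x-\delta_n,x+\delta_n]$ lies in $[0,1]$.

Condition on the design $\xi=\{\xi_l\}$. By independence, $\sum_{l\in D_n(x)}\varepsilon_l$ has conditional second moment at most $\Gamma n_x$. As $f$ is Lipschitz,

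$$E(e\mid\xi)\le C\delta_n+(\Gamma/n_x)^{1/2}\quad\text{if }n_x\ge1,$$

while $e=|f(x)|$ if $n_x=0$. Thus $E(e\mid\xi)\le C$ always, and $E(e\mid\xi)\le Cn^{-1/3}$ when $n_x\ge m$, where $m=n^{2/3}/M$.

The count $n_x$ is a sum of $n$ indicators. Each has mean at least $2\delta_n/M$, and their covariance at lag $u$ is at most $a_u$. So $En_x\ge2m$, and Chebyshev's inequality gives

$$P(n_x<m)\le\frac{n\big(1+2\sum_{u\ge1}a_u\big)}{m^2}\le Cn^{-1/3}.$$

Therefore $Ee\le Cn^{-1/3}\le C/N$. Summing over $i$ proves the lemma. $\square$

**Lemma A.2.** *There is a constant $C_0$ such that, with $R_n=C_02^{-j}Z_n$, the following hold whenever $2^{3j}\le N$ and $k$ is a real number in $(\sigma,2^j-\sigma)$:*

$$\left|2^{3j/2}\alpha_{j,k}+\sum_{l=1}^qh_l\int_{u_l-k}^\infty\psi\right|\le R_n, \tag{A.1}$$

$$\left|2^{3j/2}\beta_{j,k}+r(2^{-j}k)+\sum_{l=1}^qh_l\int_{u_l-k}^\infty\phi\right|\le R_n. \tag{A.2}$$

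**Proof.** Let $\theta$ be $\psi$ or $\phi$, and put

$$w(x)=\theta'(2^jx-k),\qquad S=\frac1N\sum_{i=1}^Nw(i/N)\hat f(i/N).$$

The first term in (A.1) or (A.2) is then $2^{2j}S$.

Dilation and translation do not change the supremum or total variation of $\theta'$. Hence $\sup|w|$ and the total variation of $wf$ on $[0,1]$ are at most $C$. Since $w(1)=0$,

$$\left|S-\int_0^1wf\right|\le\frac{\sup|w|}N(Z_n-1)+\sum_{i=1}^N\int_{(i-1)/N}^{i/N}\big|(wf)(i/N)-(wf)(x)\big|\,dx\le\frac{CZ_n}N. \tag{A.3}$$

Here the $i$th integral is at most $1/N$ times the variation of $wf$ on the $i$th interval.

The function $\theta(2^jx-k)$ is supported inside $(0,1)$. Integration by parts, the substitution $v=2^jx-k$ and (2.2) give

$$-2^{2j}\int_0^1wf=2^j\int_0^1s(x)\,\theta(2^jx-k)\,dx=\int_{-\sigma}^\sigma r\big(2^{-j}(k+v)\big)\theta(v)\,dv+\sum_{l=1}^qh_l\int_{u_l-k}^\infty\theta .$$

As $r$ is Lipschitz, the first term on the right is within $C2^{-j}$ of $r(2^{-j}k)\int\theta$. Multiply (A.3) by $2^{2j}$, and use $2^{2j}/N\le2^{-j}$ and $Z_n\ge1$. The two claims follow from $\int\psi=0$ and $\int\phi=1$. $\square$

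**Proof of Theorem 3.1.** Write $\tau=2^{j/2}$ and $\lambda=c2^{-j/8}$, so that the threshold in (3.2) reads $2^{3j/2}|\alpha_{j,k}|\ge\lambda$. Take $n$ so large that

$$2^{j/4}>2\sigma,\qquad u_{l+1}-u_l\ge2\tau\quad(0\le l\le q),\qquad b_0|h_l|\ge2\lambda\quad(1\le l\le q). \tag{A.4}$$

Let $B=\{R_n<\lambda\}$. By Lemma A.1 and Markov's inequality, $P(B^c)=O(2^{-7j/8})$. On $B$, formulas (A.1) and (2.3) give two facts about integers $k\in[2^{j/4},2^j-2^{j/4}]$.

- If $|k-u_l|\ge\sigma$ for all $1\le l\le q$, the sum in (A.1) vanishes. Then $2^{3j/2}|\alpha_{j,k}|<\lambda$, so $k\notin G(j)$.
- An integer $k$ nearest to $u_l$, $1\le l\le q$, lies in this range by (A.4), and only the $l$th term of the sum survives. Then $2^{3j/2}|\alpha_{j,k}|>b_0|h_l|-\lambda\ge\lambda$, so $k\in G(j)$.

Thus $G(j)$ is the union of the $q$ nonempty sets $G(j)\cap(u_l-\sigma,u_l+\sigma)$, and is empty if $q=0$. Each set has diameter less than $2\sigma<\tau$. Different sets are more than $2\tau-2\sigma>\tau$ apart. They are therefore exactly the blocks of the $\tau$-division. So on $B$ we have $\hat q=q$ and $|k_l-u_l|<\sigma$ for every $l$, which proves (3.4). $\square$

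**Proof of Theorem 3.2.** On $B$, the bound $|k_l-u_l|<\sigma$ and (A.4) give

$$u_{l-1}+\sigma<k_l^{(-)}<u_l-\sigma,\qquad u_l+\sigma<k_l^{(+)}<u_{l+1}-\sigma .$$

Now $\int_a^\infty\phi$ equals $1$ for $a\le-\sigma$ and $0$ for $a\ge\sigma$. The sum in (A.2) therefore equals $h_1+\dots+h_{l-1}$ at $k_l^{(-)}$, and $h_1+\dots+h_l$ at $k_l^{(+)}$. Subtracting the two instances of (A.2), we obtain on $B$

$$|\hat h_l-h_l|\le\big|r(2^{-j}k_l^{(+)})-r(2^{-j}k_l^{(-)})\big|+2R_n\le2L\,2^{-j/2}+2R_n .$$

Since $P(B)\to1$ and $ER_n=O(2^{-j})$, the theorem follows. $\square$
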